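# Kernel Design for Contractive Bellman Mappings: A Rényi-Capacity Threshold on the Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric Bellman mappings act on a reproducing kernel Hilbert space, and their analysis assumes that they are contractions there. This paper asks whether the kernel can be designed to make that assumption true. The answer is governed by a number $\Lambda$, the largest spectral radius of the root-mean-square transition matrix of a randomized policy. If the discount factor satisfies $\alpha\Lambda<1$, an explicit finite-rank modification of the kernel makes the greedy Bellman mapping a contraction. This threshold is exact for every finite Markov decision process (MDP) whose state is stored as a sufficiently long sliding window: if $\alpha\Lambda>1$, no strictly positive definite kernel makes the mapping nonexpansive, or even makes its residual monotone. The quantity $2\log\Lambda$ is the order-two Rényi capacity of the channel from policies to state trajectories. Without windows, the threshold is found within a factor of two for deterministic MDPs with at least two successors per state, asymptotically exactly for random deterministic MDPs, and exactly for the worst MDP with a given number of states.

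## I. Introduction

### A. Motivation: Contraction in Hilbert spaces

In reinforcement learning (RL), the classical Bellman mapping (B-Map) is a contraction in the supremum norm for every discount factor $\alpha<1$. Akiyama, Vu, and Slavakis [1] replace that norm by the norm of a reproducing kernel Hilbert space (RKHS), and introduce the B-Maps

$$T(Q):=g+\alpha\sum_{j=1}^{N}\min_{a}Q(s_j,a)\,\psi_j . \tag{1}$$

Here $g$ is the one-step loss, while the states $s_j$, the functions $\psi_j$, and the kernel are chosen by the user. A distributed version appears in [2].

A contraction in a Hilbert space remains a contraction after projection onto any closed convex set [3]. Constraints and dimensionality reduction can therefore be added without losing stability. Contraction is no longer automatic, however. Theorem 2 of [1] bounds the Lipschitz constant of (1) by a kernel-dependent number $\beta$, and the consistency analysis there assumes $\beta<1$.

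Since the kernel is a design parameter, a natural question follows. *For which discount factors does some kernel make (1) a contraction?*

### B. Contributions

Write $p(j\mid i,a):=\psi_j(s_i,a)$. For the classical B-Map of a finite MDP, these are the transition probabilities. For a randomized policy $\nu$, define

$$B_\nu(i,j):=\Big(\sum_a \nu(a\mid i)\,p(j\mid i,a)^2\Big)^{1/2},\qquad \Lambda(p):=\max_\nu\rho(B_\nu), \tag{2}$$

where $\rho$ is the spectral radius. The contributions are as follows.

**(C1)** If $\alpha\Lambda<1$, an explicit kernel makes (1) a contraction without changing the underlying set of functions (Theorem 2). The $\psi_j$ may be arbitrary.

**(C2)** For every finite MDP, the best Lipschitz constant over all strictly positive definite kernels converges to $\alpha\Lambda$ as the state is extended to a long sliding window. The same holds for the one-sided Lipschitz constant (Theorem 3). This converse is the main result.

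**(C3)** The number $2\log\Lambda$ is a Rényi capacity. It equals the topological entropy for deterministic dynamics. In a communicating MDP, it vanishes only if the actions have no effect on the transitions (Proposition 5).

**(C4)** The obstruction also occurs without windows. For a large random deterministic MDP with $m$ actions, the critical discount factor tends to $1/\sqrt m$. For the worst MDP with $N$ states, it equals $(N/(2\lfloor N^2/4\rfloor))^{1/2}$ (Theorem 6).

The proofs are collected in the appendices.

## II. Kernel Design for Bellman Mappings

### A. Notation and preliminaries

The state space $\mathfrak S$ is arbitrary, and the action space $\mathfrak A$ is finite with $m\ge2$ elements. The states $s_1,\dots,s_N$ are distinct, $\mathcal I:=\{1,\dots,N\}$, and $\alpha>0$. A policy is a map $\mu:\mathcal I\to\mathfrak A$. Define

$$\Psi v:=\sum_j v_j\psi_j,\qquad E_\mu Q:=\big(Q(s_i,\mu(i))\big)_{i\in\mathcal I},\qquad T_\mu(Q):=g+\alpha\Psi E_\mu Q .$$

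The matrix $P_\mu:=E_\mu\Psi$ has entries $p(j\mid i,\mu(i))$.

The numbers $p(j\mid i,a)$ are called the *weights* of (1). They are *stochastic* if each $p(\cdot\mid i,a)$ is a probability vector. The classical B-Map of a finite MDP and the kernel-based B-Maps of [4] have stochastic weights. The ridge-regression design of [1] may have negative weights.

A kernel $\kappa$ on $\mathfrak S\times\mathfrak A$ is *admissible* if its RKHS $\mathcal H$ contains $g,\psi_1,\dots,\psi_N$ and its Gram matrix on $\{s_1,\dots,s_N\}\times\mathfrak A$ is nonsingular. The first requirement is part of the setting of [1]. The second holds for every strictly positive definite kernel, such as the Gaussian one. For a finite MDP, admissible kernels correspond to all inner products on the space of Q-functions.

The Lipschitz and one-sided Lipschitz constants of $T$ in $\mathcal H$ are

$$\operatorname{Lip}_\kappa(T):=\sup_{Q\ne Q'}\frac{\|TQ-TQ'\|}{\|Q-Q'\|},\qquad \operatorname{osL}_\kappa(T):=\sup_{Q\ne Q'}\frac{\langle TQ-TQ',Q-Q'\rangle}{\|Q-Q'\|^2}.$$

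Clearly $\operatorname{osL}_\kappa(T)\le\operatorname{Lip}_\kappa(T)$. The residual $\mathrm{Id}-T$ is a monotone operator, in the sense of [3], if and only if $\operatorname{osL}_\kappa(T)\le1$.

For a positive definite $N\times N$ matrix $H$, let $\langle v,v'\rangle_H:=v^\top Hv'$, and let $\|\cdot\|_H$ denote both the associated norm and the induced operator norm. Set

$$h(p):=\inf_{H}\max_\mu\|P_\mu\|_H,\qquad w(p):=\inf_H\max_\mu\max_{\|v\|_H=1}\langle v,P_\mu v\rangle_H . \tag{3}$$

For stochastic weights, $P_\mu\mathbf 1=\mathbf 1$, and hence $1\le w(p)\le h(p)$.

### B. Prior art

Tsitsiklis and Van Roy obtained Hilbert-space contraction for every $\alpha<1$ in two cases: evaluation of a fixed policy [5] and optimal stopping [6]. For general control problems, the conditions of [7], [8] compare the greedy policy with a sampling policy in a weighted $L_2$ norm. They hold under uniform action sampling whenever $\alpha^2m<1$, so the sufficiency of that inequality is essentially known. Failure of these conditions does not exclude other inner products.

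Recent studies obtain contraction outside Hilbert spaces, through weighted $L_p$ norms with large $p$ [9] or piecewise quadratic Lyapunov functions [10], [11]. Kernels which yield contraction are studied in [12] for the distributional Bellman operator. Those kernels act on returns rather than on state-action pairs.

The number $h(p)$ is the ellipsoidal approximation to the joint spectral radius of $\{P_\mu\}$. General results [13], [14] give $h(p)\le\sqrt N$ for stochastic weights, and Theorem 6 replaces this bound by the exact worst case. That families of stochastic matrices may lack a common quadratic Lyapunov function is known from consensus algorithms [15]. The symmetrization used for Theorem 6(iii) follows that work.

Rényi capacity goes back to Sibson [16]; see also [17]. The Shannon capacity of the channel from actions to states is studied in [18], and related minimax quantities measure exploration in RL under the name of coverability [19]. To the best of the author's knowledge, none of these quantities has been identified with an optimal Hilbert-space contraction factor.

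Three classical ideas are used in the proofs: row-by-row maximization of a spectral radius [20], the little Grothendieck inequality with its Gaussian proof [21], and synchronization of words by a marker [22].

### C. Contractive kernels

The first result reduces the search over kernels to (3).

**Proposition 1. (Reduction to matrices)** Let $\kappa$ be admissible.

**(i)** $\operatorname{Lip}_\kappa(T)=\max_\mu\operatorname{Lip}_\kappa(T_\mu)$ and $\operatorname{osL}_\kappa(T)=\max_\mu\operatorname{osL}_\kappa(T_\mu)$.

**(ii)** $\operatorname{Lip}_\kappa(T)\ge\alpha h(p)$ and $\operatorname{osL}_\kappa(T)\ge\alpha w(p)$.

**(iii)** For a positive definite $H$ and $\tau>0$, the kernel

$$\kappa_\tau(z,z'):=\tau\kappa(z,z')+\sum_{i,j}(H^{-1})_{ij}\,\psi_i(z)\psi_j(z')$$

is admissible, and its RKHS equals $\mathcal H$ as a set. Moreover, $\limsup_{\tau\downarrow0}\operatorname{Lip}_{\kappa_\tau}(T)\le\alpha\max_\mu\|P_\mu\|_H$.

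Consequently, some admissible kernel makes $T$ a contraction if and only if $\alpha h(p)<1$.

*Proof:* See Appendix A. ∎

Problem (3) involves a full matrix $H$ and $m^N$ policies. The following design uses a diagonal $H$ and a single randomized policy.

**Theorem 2. (Kernel design)** Let the weights $p$ be arbitrary real numbers. For $\eta>0$, put $B^\eta_\nu(i,j):=(\eta+B_\nu(i,j)^2)^{1/2}$ and $\lambda_\eta:=\max_\nu\rho(B_\nu^\eta)$. Let $\ell$ and $u$ be positive left and right Perron vectors of a maximizing matrix. Then $H:=\operatorname{diag}(\ell_j/u_j)$ satisfies

$$\max_\mu\|P_\mu\|_H\le\lambda_\eta,\qquad\text{and}\qquad\lim_{\eta\downarrow0}\lambda_\eta=\Lambda(p).$$

Hence $h(p)\le\Lambda(p)$. If $\alpha\Lambda(p)<1$ and $\kappa$ is admissible, then $T$ and all $T_\mu$ are contractions for the kernel

$$\tau\kappa(z,z')+\sum_{j=1}^N\frac{u_j}{\ell_j}\,\psi_j(z)\psi_j(z'), \tag{4}$$

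provided that first $\eta$ and then $\tau$ are chosen small enough.

*Proof:* See Appendix B. ∎

## III. The Critical Discount Factor

### A. Sliding-window states

Let $p$ be stochastic. Its *$k$-window version* $p^{[k]}$ is the MDP on $\mathcal I^k$ in which action $a$ moves $\omega=(\omega_1,\dots,\omega_k)$ to $(\omega_2,\dots,\omega_k,j)$ with probability $p(j\mid\omega_k,a)$. This is the usual frame stacking. It leaves the dynamics unchanged and accommodates losses that depend on a sliding window, as the loss in the application of [1] does.

The next theorem shows that, for long windows, no kernel improves asymptotically on the bound of Theorem 2.

**Theorem 3. (Converse)** Let $p$ be stochastic, and write $\Lambda:=\Lambda(p)$, $h_k:=h(p^{[k]})$, and $w_k:=w(p^{[k]})$. Both sequences are nondecreasing. There is a constant $C$, depending only on $p$, such that for all $k\ge1$,

$$\Lambda-\frac Ck\le h_k\le\Lambda,\qquad \Lambda-\frac C{\sqrt k}\le w_k\le\Lambda .$$

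*Proof:* See Appendix C. ∎

No irreducibility or mixing assumption is needed.

**Corollary 4. (Threshold)** Let $p$ be stochastic, and let $T$ be any B-Map (1) with weights $p^{[k]}$.

**(i)** If $\alpha\Lambda(p)<1$, then for every $k$ some admissible kernel makes $T$ a contraction.

**(ii)** If $\alpha\Lambda(p)>1$, there is $k_0=k_0(p,\alpha)$ such that, for $k\ge k_0$ and every admissible kernel, $\mathrm{Id}-T$ is not monotone. In particular, no relaxation $(1-t)\mathrm{Id}+tT$ with $t>0$ is nonexpansive.

*Proof:* Combine Proposition 1 with Theorem 3. The one-sided constant of the relaxation is $1-t+t\operatorname{osL}_\kappa(T)>1$. ∎

For $\alpha<1$, exact value iteration still converges in case (ii), but stability under projection is lost. Indeed, fix an admissible kernel. By Proposition 1(i), there are a policy $\mu$ and a unit vector $R\in\mathcal H$ with $\theta:=\alpha\langle R,\Psi E_\mu R\rangle>1$. Choose $Q_*$ whose only greedy policy is $\mu$, and take the loss $g:=Q_*-\alpha\Psi E_\mu Q_*$. If $\Pi$ is the orthogonal projection onto the line $Q_*+\mathbb RR$, then

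$$\Pi T(Q_*+tR)=Q_*+\theta tR\qquad\text{for small }|t|.$$

Thus the exact fixed point lies in the constraint set and repels the projected iteration.

### B. The threshold as a capacity

For a history-dependent deterministic policy $\zeta$, let $\mathbb P^\zeta_{i,n}$ be the law of the next $n$ states when starting from $i$. Define

$$\operatorname{Cap}_n:=\max_i\ \inf_{\mathbb Q}\ \max_\zeta\ \log\sum_{y\in\mathcal I^n}\frac{\mathbb P^\zeta_{i,n}(y)^2}{\mathbb Q(y)},$$

where $\mathbb Q$ ranges over positive probability vectors on $\mathcal I^n$. This is the minimax form of the order-two Rényi capacity [17] of the channel from policies to trajectories.

**Proposition 5. (Properties of $\Lambda$)** Let $p$ be stochastic.

**(i)** $\lim_{n\to\infty}\operatorname{Cap}_n/n=2\log\Lambda(p)$.

**(ii)** $1\le\Lambda(p)\le\sqrt m$.

**(iii)** If $p$ is deterministic, then $\Lambda(p)^2=\rho(A)$, where $A$ is the $0/1$ adjacency matrix of its transition graph. Thus $2\log\Lambda(p)$ is the topological entropy of that graph.

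**(iv)** If the transition graph is strongly connected, then $\Lambda(p)=1$ if and only if $p(j\mid i,a)$ does not depend on $a$.

*Proof:* See Appendix D. ∎

The two cases in [5], [6] both have $\Lambda=1$. In policy evaluation, $B_\nu$ is the transition matrix itself. In optimal stopping, $B_\nu$ is block triangular with substochastic diagonal blocks. By (iv), every communicating MDP in which the actions affect the transitions has $1/\Lambda<1$.

As an example, let $\mathcal I=\mathfrak A$. Suppose that action $a$ leads to state $a$ with probability $\vartheta$, and to a uniformly random state otherwise. By the Cauchy–Schwarz inequality, each row sum of $B_\nu$ is at most $(1+(m-1)\vartheta^2)^{1/2}$, with equality for uniform $\nu$. Therefore

$$\Lambda^2=1+(m-1)\vartheta^2 . \tag{5}$$

For $m=5$ and $\alpha=0.9$, values used in the tests of [1], the transition in Corollary 4 occurs at $\vartheta\approx0.242$.

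## IV. Thresholds without Windows

**Theorem 6.**

**(i) (Deterministic MDPs)** If $p$ is deterministic and every state has at least two distinct successors, then $\Lambda(p)/2\le h(p)\le\Lambda(p)$.

**(ii) (Random MDPs)** Fix $m\ge2$. Give each pair $(i,a)$ a single successor, drawn independently and uniformly from $\mathcal I$. As $N\to\infty$, both $w(p)$ and $h(p)$ converge in probability to $\sqrt m$.

**(iii) (Worst case for $N$ states)** For $N\ge2$, every stochastic $p$ satisfies

$$h(p)\le\Gamma_N:=\big(2\lfloor N^2/4\rfloor/N\big)^{1/2}.$$

Equality holds if $\mathfrak A=\mathcal I$ and action $a$ always leads to state $a$.

*Proof:* See Appendix E. ∎

By (ii), the known sufficient condition $\alpha^2m<1$ is asymptotically optimal over all inner products for almost all large deterministic MDPs. This remains so if only monotonicity of the residual is required.

By (iii), two-state MDPs admit a contractive kernel for every $\alpha<1$. Comparison with (5) for $m=2$ shows that the window in Theorem 3 cannot be omitted in general. There is also a three-state MDP with no admissible contractive kernel for $\alpha\ge\sqrt3/2\approx0.866$. For this MDP at $\alpha=0.9$, the assumptions of [1, Thm. 4] cannot be met by any strictly positive definite kernel, since they imply contraction of the classical B-Map.

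## V. Conclusions

The contraction assumption on nonparametric B-Maps can be enforced by kernel design whenever $\alpha<1/\Lambda$. For every finite MDP with long window states, and for almost all large deterministic MDPs, this range is optimal. Beyond it, no admissible kernel even makes the Bellman residual monotone.

The converse results concern stochastic weights and do not settle the boundary case $\alpha\Lambda=1$. For a general MDP with a fixed short window, the exact threshold is $1/h(p^{[k]})$, for which no closed form is claimed.

## References

[1] Y. Akiyama, M. Vu, and K. Slavakis, "Nonparametric Bellman mappings for reinforcement learning: Application to robust adaptive filtering," arXiv:2403.20020, 2024.

[2] Y. Akiyama and K. Slavakis, "Nonparametric Bellman mappings for value iteration in distributed reinforcement learning," arXiv:2503.16192, 2025.

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

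[4] D. Ormoneit and Ś. Sen, "Kernel-based reinforcement learning," *Mach. Learn.*, vol. 49, 2002.

[5] J. N. Tsitsiklis and B. Van Roy, "An analysis of temporal-difference learning with function approximation," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[6] J. N. Tsitsiklis and B. Van Roy, "Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[7] F. S. Melo, S. P. Meyn, and M. I. Ribeiro, "An analysis of reinforcement learning with function approximation," in *Proc. ICML*, 2008.

[8] Z. Chen, S. Zhang, T. T. Doan, J.-P. Clarke, and S. T. Maguluri, "Finite-sample analysis of nonlinear stochastic approximation with applications in reinforcement learning," arXiv:1905.11425.

[9] H. Yang, H.-D. Lim, and D. Lee, "Contraction-aligned analysis of soft Bellman residual minimization with weighted Lp-norm for Markov decision problem," arXiv:2604.06837, 2026.

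[10] D. Lee, "Lyapunov-certified direct switching theory for Q-learning," arXiv:2604.19569, 2026.

[11] D. Lee and H.-D. Lim, "A switching system theory of Q-learning with linear function approximation," arXiv:2605.11021, 2026.

[12] B. Debes and T. Tuytelaars, "Bellman contraction under MMD: A unified framework," arXiv:2611.17116, 2026.

[13] T. Ando and M.-H. Shih, "Simultaneous contractibility," *SIAM J. Matrix Anal. Appl.*, vol. 19, 1998.

[14] V. D. Blondel, Y. Nesterov, and J. Theys, "On the accuracy of the ellipsoid norm approximation of the joint spectral radius," *Linear Algebra Appl.*, vol. 394, 2005.

[15] A. Olshevsky and J. N. Tsitsiklis, "On the nonexistence of quadratic Lyapunov functions for consensus algorithms," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[16] R. Sibson, "Information radius," *Z. Wahrscheinlichkeitstheorie verw. Geb.*, vol. 14, 1969.

[17] B. Nakiboğlu, "The Rényi capacity and center," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

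[18] H. Wu, G. Chen, and D. Gündüz, "Actions speak louder than words: Rate-reward trade-off in Markov decision processes," arXiv:2502.03335, 2025.

[19] P. Amortila, D. J. Foster, and A. Krishnamurthy, "Scalable online exploration via coverability," in *Proc. ICML*, 2024.

[20] R. A. Howard and J. E. Matheson, "Risk-sensitive Markov decision processes," *Manage. Sci.*, vol. 18, 1972.

[21] G. Pisier, "Grothendieck's theorem, past and present," *Bull. Amer. Math. Soc.*, vol. 49, 2012.

[22] E. N. Gilbert, "Synchronization of binary messages," *IRE Trans. Inf. Theory*, vol. 6, 1960.

[23] N. Aronszajn, "Theory of reproducing kernels," *Trans. Amer. Math. Soc.*, vol. 68, 1950.

## Appendix A: Proof of Proposition 1

**(i)** Since the Gram matrix is nonsingular, $\mathcal H$ interpolates arbitrary values on $\{s_i\}_i\times\mathfrak A$. Each $\mu$ is therefore the only greedy policy on a nonempty open subset of $\mathcal H$. There, $T$ equals the affine map $T_\mu$, which gives "$\ge$" for both constants.

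Conversely, every line segment splits into finitely many closed subsegments, on each of which $T$ agrees with some $T_\mu$. Summing the increments gives "$\le$".

**(ii)** Write $\alpha L:=\operatorname{Lip}_\kappa(T)$ and $\alpha W:=\operatorname{osL}_\kappa(T)$. Since $m\ge2$, each $E_\mu$ has a nontrivial null space, so $W\ge0$. Point evaluations are bounded on $\mathcal H$, so $\|P_\mu v\|_2=\|E_\mu\Psi v\|_2\le C\|\Psi v\|$ for some $C$ and all $\mu,v$.

For $\eta>0$, define $H$ by $\|v\|_H^2:=\|\Psi v\|^2+\eta^2\|v\|_2^2$. Part (i) and the identity $\Psi P_\mu v=(\Psi E_\mu)\Psi v$ give

$$\|P_\mu v\|_H^2\le(L^2+\eta^2C^2)\|v\|_H^2,\qquad \langle v,P_\mu v\rangle_H\le(W+\eta C)\|v\|_H^2 .$$

Let $\eta\downarrow0$.

**(iii)** By the theorem on sums of kernels [23], the RKHS of $\kappa_\tau$ is $\mathcal H+\Psi\mathbb R^N=\mathcal H$, with norm

$$\|Q\|_\tau^2=\min\{\tau^{-1}\|R\|^2+\|v\|_H^2:\ Q=R+\Psi v\}.$$

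Its Gram matrix dominates that of $\tau\kappa$, so $\kappa_\tau$ is admissible. Put $L':=\max_\mu\|P_\mu\|_H$, and choose $C'$ with $\|E_\mu R\|_H\le C'\|R\|$ for all $\mu,R$. For a minimizing pair $(R,v)$,

$$\|\Psi E_\mu Q\|_\tau\le\|P_\mu v+E_\mu R\|_H\le L'\|v\|_H+C'\|R\|\le(L'^2+\tau C'^2)^{1/2}\|Q\|_\tau .$$

Part (i) completes the proof.

## Appendix B: Proof of Theorem 2

The spectral radius is uniformly continuous on compact sets of matrices. Hence the maxima exist and $\lambda_\eta\to\Lambda(p)$.

Write $B$ for the maximizing matrix $B_\nu^\eta$, and $\lambda:=\lambda_\eta$. For every randomized policy $\nu'$,

$$B^\eta_{\nu'}u\le\lambda u . \tag{6}$$

Indeed, suppose that (6) fails in row $i$. Replacing $\nu(\cdot\mid i)$ by $\nu'(\cdot\mid i)$ gives a positive matrix $B'$ with $B'u\ge\lambda u$ and $B'u\ne\lambda u$. Pairing with the left Perron vector of $B'$ yields $\rho(B')>\lambda$, a contradiction.

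Fix $i$ and $a$. By (6), the function

$$t\mapsto\sum_ju_j\Big((1-t)B(i,j)^2+t\big(\eta+p(j\mid i,a)^2\big)\Big)^{1/2}$$

attains its maximum over $[0,1]$ at $t=0$. Its derivative there is nonpositive, so

$$\sum_j\frac{p(j\mid i,a)^2\,u_j}{B(i,j)}\le\lambda u_i . \tag{7}$$

The Cauchy–Schwarz inequality and (7) give, for every $\mu$ and $v$,

$$(P_\mu v)_i^2\le\lambda u_i\sum_jB(i,j)\frac{v_j^2}{u_j}.$$

Multiply by $\ell_i/u_i$ and sum over $i$. Since $\ell^\top B=\lambda\ell^\top$, the result is $\|P_\mu v\|_H^2\le\lambda^2\|v\|_H^2$. The claim about (4) follows from Proposition 1.

## Appendix C: Proof of Theorem 3

In this appendix, policies and the matrices $P_\mu$ refer to the window MDP. Elements of $\mathcal I$ are called letters.

### A. Upper bound and monotonicity

Take $u$ from Appendix B and put $U(\omega):=u_{\omega_k}$. By (6), every matrix (2) of the window MDP maps $U$ to a vector bounded by $\lambda_\eta U$. Its spectral radius is therefore at most $\lambda_\eta$. Letting $\eta\downarrow0$ and applying Theorem 2 to $p^{[k]}$ gives $w_k\le h_k\le\Lambda$.

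The functions on $\mathcal I^{k+1}$ that ignore the first letter form a copy of $\mathbb R^{\mathcal I^k}$. Policies that ignore the first letter preserve this subspace and act on it as in the $k$-window MDP. Restricting an inner product to the subspace shows that $h_k\le h_{k+1}$ and $w_k\le w_{k+1}$.

Since $w_k\ge1$, the theorem follows if $\Lambda=1$. Assume from now on that $\Lambda>1$.

### B. Test functions

Let $\nu$ attain the maximum in (2), and write $B:=B_\nu$. Choose an irreducible diagonal block of $B$, on a set $\mathcal C\subset\mathcal I$, whose spectral radius is $\Lambda$.

Some row $i_0$ of this block has sum greater than one. This would be impossible if $p(j\mid i_0,a)$ were independent of $a$ for all $j\in\mathcal C$ with $B(i_0,j)>0$. Hence there are $i_1\in\mathcal C$ and actions $a_+,a_-$ with

$$B(i_0,i_1)>0,\qquad\delta:=p(i_1\mid i_0,a_+)-p(i_1\mid i_0,a_-)>0 .$$

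By the Perron–Frobenius theorem, there is $c_1>0$ such that

$$B^{d}(i_0,i_0)\ge c_1\Lambda^d,\qquad B^{d-1}(i_1,i_0)\ge c_1\Lambda^d \tag{8}$$

for all sufficiently large multiples $d$ of the period of the block.

The following construction will be used twice. Let $2\le n\le k$. Let $Y$ be a nonempty set of words $y=(y_1,\dots,y_n)$ with $y_1=i_1$, $y_n=i_0$, and

$$b(y):=\prod_{t=1}^{n-1}B(y_t,y_{t+1})>0 .$$

Put $b(Y):=\sum_{y\in Y}b(y)$. Fix a word $\mathsf m$ of length $k-n$, and let $\Omega:=\{\mathsf my:y\in Y\}\subset\mathcal I^k$.

Let $\xi=(\xi_1,\dots,\xi_{n-1})$ consist of random maps $\mathcal I\to\mathfrak A$, with all values $\xi_t(i)\sim\nu(\cdot\mid i)$ independent. Define

$$L_\xi(y):=\prod_{t=1}^{n-1}p\big(y_{t+1}\mid y_t,\xi_t(y_t)\big),\qquad v_\xi(\mathsf my):=\frac{L_\xi(y)}{b(y)},\qquad Z_\xi:=\sum_{y\in Y}\frac{L_\xi(y)^2}{b(y)},$$

with $v_\xi:=0$ outside $\Omega$. Independence gives $\mathbb E\,L_\xi(y)^2=b(y)^2$. Therefore

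$$\mathbb E\,v_\xi(\omega)^2=1\quad(\omega\in\Omega),\qquad \mathbb E\,Z_\xi=b(Y). \tag{9}$$

A *sign vector* is a function $\epsilon$ on $\mathcal I^k$ that equals $\pm1$ on $\Omega$ and vanishes elsewhere. Let the policies $\mu^\pm$ play $a_{\pm\epsilon(\omega)}$ on $\Omega$ and $a_+$ elsewhere. Put $D_\epsilon:=P_{\mu^+}-P_{\mu^-}$, so that

$$(D_\epsilon f)(\omega)=\epsilon(\omega)\sum_j\big[p(j\mid i_0,a_+)-p(j\mid i_0,a_-)\big]f(\omega_2,\dots,\omega_k,j). \tag{10}$$

**Lemma 7.** Let $\|\cdot\|$ be any inner-product norm on $\mathbb R^{\mathcal I^k}$. If $Z_\xi\|\epsilon\|\le K\|v_\xi\|$ for every value of $\xi$ and every sign vector $\epsilon$, then $K\ge\sqrt{2/\pi}\;b(Y)$.

*Proof:* Let $M$ be the largest norm of a sign vector. The little Grothendieck inequality gives

$$\mathbb E\|v_\xi\|^2\le\tfrac\pi2M^2. \tag{11}$$

For completeness, its proof is as follows. Take independent standard Gaussians $\gamma_\xi$, one for each value of $\xi$, and put $G:=\sum_\xi\Pr(\xi)^{1/2}\gamma_\xi v_\xi$. By (9), $G(\omega)$ is standard Gaussian for each $\omega\in\Omega$. Hence $\operatorname{sgn}G$ is almost surely a sign vector, and

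$$\mathbb E[\gamma_\xi\operatorname{sgn}G]=\sqrt{2/\pi}\,\Pr(\xi)^{1/2}v_\xi .$$

Bessel's inequality gives $\sum_\xi\|\mathbb E[\gamma_\xi\operatorname{sgn}G]\|^2\le\mathbb E\|\operatorname{sgn}G\|^2\le M^2$, which is (11).

Now take expectations in $Z_\xi M\le K\|v_\xi\|$. By (9) and (11), $b(Y)M\le K\sqrt{\pi/2}\,M$. ∎

### C. Lower bound on $h_k$

Take $n=k$, let $\mathsf m$ be empty, and let $Y$ contain all permitted words. Then $b(Y)=B^{k-1}(i_1,i_0)$.

Regard each $\xi_t$ as a policy that reads only the last letter. After $k$ steps the initial window has been completely replaced, so (10) gives

$$D_\epsilon P_{\xi_1}\cdots P_{\xi_{k-1}}v_\xi=\delta Z_\xi\,\epsilon .$$

Fix an inner product and put $h:=\max_\mu\|P_\mu\|$. The operator on the left has norm at most $2h^k$. Lemma 7 and (8) yield

$$2h^k\ge\delta\sqrt{2/\pi}\;c_1\Lambda^k$$

for all large multiples $k$ of the period. Thus $h_k\ge\Lambda-O(1/k)$ for these $k$, and monotonicity extends the bound to all $k$.

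### D. Lower bound on $w_k$

A one-sided bound does not directly control the product used above, but it does control resolvents. The sequence $\xi$ is therefore encoded in one stationary policy, which reads the time from a marker in the window.

*Step 1: The marker.* A *loop* is a word $x=(x_1,\dots,x_l)$ whose only occurrence of $i_0$ is its last letter, and whose weight $B(i_0,x_1)B(x_1,x_2)\cdots B(x_{l-1},x_l)$ is positive. A concatenation of loops splits uniquely into loops. The concatenations with $d$ letters have total weight $B^d(i_0,i_0)$.

There is a loop $x$ that starts with $i_1$. There is also a loop $\bar x\ne x$. Otherwise, since all entries of $B$ are at most one, $B^d(i_0,i_0)\le1$ for all $d$, contrary to (8).

For a large $d$ satisfying (8), set

$$\mathsf m:=i_0\,x^{d+2}\,\bar x,\qquad Y:=\{\,x\,\sigma_1\bar x\,\sigma_2\bar x\cdots\sigma_d\bar x\;x^{d+2}\bar x\,\},$$

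where each $\sigma_t$ ranges over the concatenations of loops with exactly $d$ letters. All words in $Y$ have the same length $n$. Put $k:=n+|\mathsf m|$. By (8),

$$n=d^2+O(d),\qquad k=d^2+O(d),\qquad b(Y)\ge\Lambda^ne^{-O(d)}, \tag{12}$$

with constants depending only on $p$. The marker has two properties.

- **(M1)** In a window of $\Omega$, the word $\mathsf m$ occurs exactly twice, as a prefix and as a suffix. Indeed, any occurrence starts with $i_0$ and is thus aligned with the splitting into loops. Only the first and last runs of $x$ contain $d+2$ loops, and they contain exactly that many.
- **(M2)** In any word, the ends of two distinct occurrences of $\mathsf m$ are at least $d$ positions apart. Indeed, an overlap of two or more letters would make a nonempty proper prefix of the loop sequence $x^{d+2}\bar x$ equal to a suffix. The former ends with the loop $x$ and the latter with $\bar x$.

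Fix an inner product, and put $w:=\max_\mu\max_{\|f\|=1}\langle f,P_\mu f\rangle$. It may be assumed that $w\le\Lambda$.

*Step 2: The norm of $D_\epsilon$.* Let $\bar P$ be the transition matrix obtained by playing $a_+$ and $a_-$ with probability $1/2$ each. The matrices $\bar P$ and $\bar P\pm D_\epsilon/2$ are convex combinations of the $P_\mu$. Hence

$$|\langle f,D_\epsilon f\rangle|\le2\langle f,(w\,\mathrm{Id}-\bar P)f\rangle\qquad\text{for all }f .$$

For $j\ge k-1$, the function $\bar P^jf$ depends only on the last letter. The invariant subspace spanned by $f,\bar Pf,\bar P^2f,\dots$ therefore has dimension at most $N+k$.

On that subspace, the symmetric part of $w\,\mathrm{Id}-\bar P$ is positive semidefinite. Its trace, and hence its largest eigenvalue, is at most $(N+k)(w+1)$, because the eigenvalues of $\bar P$ have modulus at most one. Thus

$$|\langle f,D_\epsilon f\rangle|\le2(N+k)(\Lambda+1)\|f\|^2 .$$

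By (M2), no successor of a window in $\Omega$ lies in $\Omega$. So (10) implies $D_\epsilon^2=0$. Choose a unit vector $f\perp\ker D_\epsilon$ with $\|D_\epsilon f\|=\|D_\epsilon\|$, and put $f':=D_\epsilon f/\|D_\epsilon\|\in\ker D_\epsilon$. Then $\|f+f'\|^2=2$ and $\langle f+f',D_\epsilon(f+f')\rangle=\|D_\epsilon\|$. Consequently,

$$\|D_\epsilon\|\le4(N+k)(\Lambda+1). \tag{13}$$

*Step 3: A stationary policy.* Define $\mu_\xi$ as follows. If $\mathsf m$ occurs in $\omega$ and its last occurrence is followed by exactly $t$ letters, with $1\le t\le n-1$, play $\xi_t(\omega_k)$. In all other cases play $a_+$.

Start at time $0$ from $\omega\in\Omega$, play $a_\pm$ once, and then follow $\mu_\xi$. Let $F_j^\pm$ be the expected value of $v_\xi$ at time $j$, with $\xi$ held fixed. Then:

- $F_j^\pm=0$ for $0<j<n$, by (M1), since the window contains an interior marker.
- $F_n^\pm=p(i_1\mid i_0,a_\pm)Z_\xi$. Indeed, by (M1), the policy plays $\xi_t(y_t)$ after reading $\mathsf my_1\cdots y_t$, for every $y\in Y$ and $1\le t<n$.
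- $F_j^\pm=0$ for $n<j<n+d$, by (M2), since markers would have to end at times $0$ and $j-n$.
- $0\le F_j^\pm\le Z_\xi$ for all $j>n$. Indeed, once $\mathsf my_1$ has been read, the probability of completing $\mathsf my$ is $L_\xi(y)$.

These numbers do not depend on the starting window $\omega\in\Omega$. Every such window ends with $\mathsf m$, and earlier letters affect neither the subsequent actions nor the windows at times $j\ge n$. Therefore

$$D_\epsilon P_{\mu_\xi}^{\,j-1}v_\xi=(F_j^+-F_j^-)\,\epsilon\qquad(j\ge1). \tag{14}$$

*Step 4: The resolvent.* Put $c_0:=(1+\Lambda)/2>1$ and $c:=\max\{w,c_0\}+1/n$. Take $d$ so large that $\sum_{j\ge d}c_0^{-j}\le\delta/2$.

Since $P_{\mu_\xi}$ is stochastic and $c>1$, its resolvent at $c$ is $\sum_{j\ge1}c^{-j}P_{\mu_\xi}^{\,j-1}$. By (14),

$$D_\epsilon(c\,\mathrm{Id}-P_{\mu_\xi})^{-1}v_\xi=\chi_\xi\,\epsilon,\qquad\text{where}\quad\chi_\xi\ge\tfrac12\delta\,c^{-n}Z_\xi .$$

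The inequality $\langle f,(c\,\mathrm{Id}-P_{\mu_\xi})f\rangle\ge\|f\|^2/n$ shows that the resolvent has norm at most $n$. Lemma 7 and (13) now give

$$8\delta^{-1}n(N+k)(\Lambda+1)\,c^n\ge\sqrt{2/\pi}\;b(Y).$$

By (12), $c\ge\Lambda-O(1/d)$. For large $d$ this forces $w>c_0$, so $w=c-1/n\ge\Lambda-O(1/d)$.

The constants do not depend on the inner product. Thus $w_k\ge\Lambda-O(k^{-1/2})$ for the values of $k$ in (12). Since $d$ runs through an arithmetic progression, monotonicity extends this bound to all $k$. This completes the proof of Theorem 3.

## Appendix D: Proof of Proposition 5

**(i)** Let $\nu$ attain the maximum in (2). Draw a time-dependent deterministic policy by choosing its action at each time and state independently from $\nu$. Put $y_0:=i$ and $b(y):=\prod_{t=0}^{n-1}B_\nu(y_t,y_{t+1})$. Averaging over this policy and applying the Cauchy–Schwarz inequality gives

$$\max_\zeta\sum_y\frac{\mathbb P^\zeta_{i,n}(y)^2}{\mathbb Q(y)}\ge\sum_y\frac{b(y)^2}{\mathbb Q(y)}\ge(B_\nu^n\mathbf 1)_i^2 .$$

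The largest row sum of $B_\nu^n$ is at least $\Lambda^n$, so $\operatorname{Cap}_n\ge2n\log\Lambda$.

For the reverse bound, take $B,u,\lambda$ from Appendix B. The matrix $q_{ij}:=B(i,j)u_j/(\lambda u_i)$ is positive and stochastic. By (7),

$$\sum_j\frac{p(j\mid i,a)^2u_j^2}{q_{ij}}\le\lambda^2u_i^2\qquad\text{for all }i,a.$$

Let $\mathbb Q$ be the law of the chain $q$ started at $i$. Summing successively over $y_n,\dots,y_1$ gives, for every $\zeta$,

$$\sum_y\frac{\mathbb P^\zeta_{i,n}(y)^2\,u_{y_n}^2}{\mathbb Q(y)}\le\lambda^{2n}u_i^2 .$$

Hence $\operatorname{Cap}_n\le2n\log\lambda+O(1)$. Divide by $n$, let $n\to\infty$, and then let $\eta\downarrow0$.

**(ii)** The matrix $B_\nu$ dominates the stochastic matrix with entries $\sum_a\nu(a\mid i)p(j\mid i,a)$, so $\rho(B_\nu)\ge1$. Also,

$$\sum_jB_\nu(i,j)\le\sum_j\sum_a\sqrt{\nu(a\mid i)}\,p(j\mid i,a)\le\sqrt m .$$

**(iii)** Here $B_\nu(i,j)=\sqrt{q_{ij}}$, where $q$ ranges over the stochastic matrices supported on $A$. For $\lambda>\rho(A)$, the vector $r:=(\lambda\,\mathrm{Id}-A)^{-1}\mathbf 1$ is positive and satisfies $Ar\le\lambda r$. The Cauchy–Schwarz inequality gives $B_\nu\sqrt r\le\sqrt\lambda\sqrt r$, with entrywise square roots. Thus $\Lambda^2\le\rho(A)$.

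Conversely, let $r\ge0$ be a Perron vector of $A$. Choose $q_{ij}:=A_{ij}r_j/(\rho(A)r_i)$ where $r_i>0$, and choose the other rows arbitrarily. Then $B_\nu\sqrt r\ge\sqrt{\rho(A)}\sqrt r$, so $\Lambda^2\ge\rho(A)$.

**(iv)** If $p$ does not depend on $a$, every $B_\nu$ is stochastic. Otherwise, take $\nu$ uniform. Then $B_\nu$ is irreducible and dominates the stochastic matrix in (ii), strictly in at least one entry. Hence $\rho(B_\nu)>1$.

## Appendix E: Proof of Theorem 6

Let $e_i$ denote the coordinate vectors, and let $\mathbf 1_X$ be the indicator of a set $X$.

**(i)** Fix an inner product and put $h:=\max_\mu\|P_\mu\|$. Every state can avoid any prescribed successor. Hence, for every set $X$ of predecessors of $j$, some policy satisfies $P_\mu e_j=\mathbf 1_X$.

Subtracting two such identities shows that $\|\sum_i\pm A_{ij}e_i\|\le2h\|e_j\|$ for every choice of signs. Averaging the square over the signs gives

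$$\sum_iA_{ij}\|e_i\|^2\le4h^2\|e_j\|^2\qquad\text{for all }j.$$

Thus $\rho(A)\le4h^2$. Apply Proposition 5(iii) and Theorem 2.

**(ii)** Theorem 2 and Proposition 5(ii) give $w(p)\le h(p)\le\sqrt m$. It suffices to show, for each fixed $n$, that

$$w(p)\ge\sqrt m\,\big(9(n+1)\big)^{-1/n} \tag{15}$$

with probability tending to one.

*The graph.* Form the multigraph with one directed edge for each pair $(i,a)$. Call a cycle *short* if it has at most $2n+2$ edges. Directions are ignored here, and self-loops and double edges count as cycles. Let $\mathcal G$ be the set of states that lie on no short cycle.

A given set of $l$ states spans at least $l'$ edges with probability at most $2^{ml}(l/N)^{l'}$. The case $l'=l$ shows that the expected number of states outside $\mathcal G$ is bounded. Together with the case $l'=l+1$, this shows that the following hold with probability tending to one:

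- $\mathcal G$ is nonempty.
- No set of at most $m^n+4n+4$ states spans more edges than it has states.

Assume both from now on.

*Backward trees.* For $y\in\mathcal G$, let $\mathcal T_y$ be the set of states from which $y$ can be reached in at most $n$ steps within $\mathcal G$. Choose a shortest-path tree directed towards $y$.

Any further edge inside $\mathcal T_y$ would create a short cycle meeting $\mathcal G$. So would two edges into $\mathcal T_y$ from one outside state. Every state therefore has at most one action leading into $\mathcal T_y$, and hence at least one action leading outside it. Let $X_y$ be the set of states at depth $n$.

*Counting.* Every $x\in\mathcal G$ belongs to at least $m^n/2$ of the sets $X_y$. To see this, let $F$ be the set of states reachable from $x$ within $\mathcal G$ in at most $n-1$ steps. It is connected, and $|F|\le m^n$.

At most one edge leads from $F$ to the complement of $\mathcal G$. Otherwise, two such edges, together with $F$ and the short cycles they reach, would give a forbidden set.

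Every walk of length at most $n$ within $\mathcal G$ is the tree path to its endpoint, and is thus determined by its two ends. It follows that at most $m^{n-1}$ of the $m^n$ action sequences from $x$ leave $\mathcal G$. The remaining sequences end at distinct states $y$, each with $x\in X_y$. This proves the count.

*The estimate.* Fix an inner product, and let $w\ge1$ be the corresponding one-sided constant in (3). Put $c:=w(1+1/n)$.

For $X\subset X_y$, let $\mu$ follow the tree at depths $1,\dots,n-1$ and on $X$, and lead outside $\mathcal T_y$ from every other state. Then

$$(c\,\mathrm{Id}-P_\mu)^{-1}e_y=\sum_{j=0}^{n-1}c^{-j-1}\mathbf 1_{\{\text{depth }j\}}+c^{-n-1}\mathbf 1_X .$$

The resolvent has norm at most $1/(c-w)$. Subtracting the identities for $X$ and $X_y\setminus X$ gives

$$\|\mathbf 1_X-\mathbf 1_{X_y\setminus X}\|\le\frac{2c^{n+1}}{c-w}\|e_y\|\le6(n+1)w^n\|e_y\| .$$

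Average the square over $X$, and sum over $y\in\mathcal G$. By the count above,

$$\frac{m^n}2\sum_{x\in\mathcal G}\|e_x\|^2\le36(n+1)^2w^{2n}\sum_{y\in\mathcal G}\|e_y\|^2 .$$

This holds for every inner product and proves (15).

**(iii)** Let $\bar v$ be the mean of $v$, let $r(v):=\max_iv_i-\min_iv_i$, and put $|v|^2:=\sum_i(v_i-\bar v)^2$. Then

$$\tfrac12r(v)^2\le|v|^2\le\frac{\lfloor N^2/4\rfloor}N\,r(v)^2 .$$

The first inequality uses only the two extreme entries. The second follows by maximizing the convex function $|v|^2$ over the vertices of a cube.

A stochastic matrix maps $v$ to a vector with entries in $[\min_iv_i,\max_iv_i]$. Hence $|P_\mu v|\le\Gamma_N|v|$, and the means of $P_\mu v$ and $v$ differ by at most $\sqrt2\,|v|$. Since $\Gamma_N\ge1$, the norm $(|v|^2+\eta^2\bar v^2)^{1/2}$ gives $\|P_\mu\|\le\Gamma_N+\sqrt2\,\eta$. Letting $\eta\downarrow0$ proves the upper bound.

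In the stated example, $P_\mu v=v\circ\mu$, where $\mu$ is any map $\mathcal I\to\mathcal I$. Suppose that $P_\mu^\top HP_\mu\preceq h^2H$ for all $\mu$. This family is invariant under conjugation by permutations, so the inequalities persist after averaging $H$ over all permutations of the coordinates.

The averaged squared norm has the form $c'|v|^2+c''\bar v^2$, with $c',c''>0$. Therefore $|P_\mu v|\le h|v|$ whenever $\bar v=0$. Take $v=e_1-e_2$, and let $\mu$ send $\lfloor N/2\rfloor$ states to $1$ and the others to $2$. Then $|v|^2=2$ and $|P_\mu v|^2=4\lfloor N^2/4\rfloor/N$, so $h\ge\Gamma_N$. ∎
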